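# A RIDGELESS FINAL ASCENT: WIDTH CAN DESTROY BENIGN OVERFITTING IN LAZY RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Label noise can make the test loss rise again at large widths. Xue et al. (2022) derived this *final ascent* for ridge regression, and noted that their theory has no such ascent when the ridge is removed. We construct an example that needs no regularization, and determine the size of its ascent up to constants. We train the first layer of a two-layer ReLU network from a large symmetric initialization (the lazy regime) and clip its test predictions. Inputs lie on a sphere of fixed dimension $k$, perturbed by noise of norm $\tau$ in $D$ further dimensions. Networks of every width interpolate the $n$ noisy labels. Yet for a linear target, a fixed level of Gaussian label noise, $\tau\le n^{-1/k}$ and $D\ge n^2$, the excess risk at every width $p$ is $\Theta(\min\{p,n\}/n)$. Overfitting is therefore benign exactly when $p=o(n)$, and widening the network costs a factor of order $n$. The lower bound holds for every bounded target, with or without clipping. We also show that $n^{-1/k}$ is the exact scale of input noise above which very wide networks become benign again. Thus no condition on the data alone decides whether such networks overfit benignly.

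## 1 INTRODUCTION

Neural networks are often trained until they fit every label, including the wrong ones. This can be nearly harmless (Bartlett et al., 2020), or it can leave an error that does not vanish with more data (Mallinar et al., 2022). Known conditions that separate these outcomes mostly concern the data: its dimension, spectrum or signal-to-noise ratio. They leave a basic question open: if two networks fit the same noisy labels exactly, how much worse can the wider one be?

The double descent picture suggests that it is not worse at all (Belkin et al., 2019). Xue et al. (2022) challenged this picture by showing that label noise can produce a final ascent in the test loss. Their analysis, however, needs a positive ridge parameter, and they remark that the ridgeless loss only decreases in the overparameterized regime (their Section 3.1). They leave two directions open. One is to compare how benign overfitting is at different model sizes (their Appendix E). The other is to understand input noise (their Section 8).

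We address both for lazily trained ReLU networks, on low-dimensional inputs with faint high-dimensional noise. In this setting,

*every network interpolates, but the excess risk grows in proportion to the width, from order $1/n$ to order one.*

The mechanism is a competition between two ways of memorizing a label. A network can store the label in the input noise of its example, which barely affects new inputs. It can also bend its prediction along the signal directions, which does affect them. Each added neuron allows more bending, and training uses it.

Our main technical result is a lower bound on the variance that holds at every width (Theorem 1). It covers widths at which the network's kernel is far from its infinite-width limit, and it does not assume Gaussian features. Theorem 2 gives a matching upper bound, and Theorem 5 locates the threshold in the input noise.

The results have two implications. First, the final ascent is not an effect of regularization alone. Second, a criterion for benign overfitting must involve the width, even among networks that already have far more parameters than examples.

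## 2 RELATION TO PRIOR WORK

**Width of interpolators.** With Gaussian random features and at least $n$ of them, the average ridgeless predictor equals the kernel interpolant (Jacot et al., 2020). Finite width then only adds variance, so that model cannot show our effect. For isotropic inputs, Montanari & Zhong (2022) show that lazy networks behave like their infinite-width limit once the number of parameters exceeds $n$ by logarithmic factors. In our example this fails at widths with more than $n^2$ parameters. Simon et al. (2024) prove that more features are better under optimal ridge and a Gaussian universality ansatz.

Non-monotonic curves beyond the interpolation threshold are known. Adlam & Pennington (2020) find a second peak in tangent kernel regression. Li et al. (2021) study ReLU interpolators with noisy covariates in growing dimension, and their bounds predict a rise in risk beyond about $n^2$ parameters. This is the closest earlier indication of our effect. Xue et al. (2024) observe an ascent without weight decay in experiments. We add two-sided bounds at every width, which separate vanishing from non-vanishing risk on a single data distribution.

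**Lower bounds for interpolation.** Kernel interpolation is inconsistent in fixed dimension for many kernels (Rakhlin & Zhai, 2019; Buchholz, 2022). This includes the ReLU tangent kernel and sufficiently wide networks (Haas et al., 2023). Theorem 1 gives the dependence on both width and input noise. Holzmüller (2021) bounds the variance of ridgeless regression from below for general nondegenerate features, but his bound tends to zero as the number of features grows. Kornowski et al. (2023) obtain a transition from tempered to benign overfitting in the input dimension, with results that are mostly insensitive to width.

**Ideas that we borrow.** Many weak input directions act as a ridge penalty in linear regression (Bartlett et al., 2020) and shift the diagonal of a kernel matrix (El Karoui, 2010). Large initialization linearizes training (Chizat et al., 2019). We also use leave-one-out symmetry, as in Holzmüller (2021), and entrywise powers of Gram matrices, as in Oymak & Soltanolkotabi (2020).

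## 3 THEORETICAL ANALYSIS OF LAZY RELU NETWORKS

Fix $k\ge1$. Let $0<\tau\le1$ and $D\ge n+1$. Training and test inputs are independent copies of
$$x=(z,\tau\xi),\qquad z\sim\mathrm{Unif}(S^k),\qquad \xi\sim\mathrm{Unif}(S^{D-1}),$$
with $z$ and $\xi$ independent. The training labels are $y_i=f^*(z_i)+\epsilon_i$, where $|f^*|\le1$ and the $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma\le1$. We call the target *linear* if $f^*(z)=\theta^\top z$ with $\|\theta\|\le1$.

The network of width $p$ has $p$ groups of four hidden units:
$$f(x)=\frac1{\sqrt{2p}}\sum_{j=1}^p\ \sum_{a,b\in\{\pm1\}}a\,\mathrm{ReLU}(u_{jab}^\top x).$$
We initialize $u_{jab}=Ab\,w_j$ with independent $w_j\sim\mathcal N(0,I)$, so that $f=0$ at the start. The weights $u_{jab}$ are trained to convergence by gradient flow on the squared loss, without weight decay.

Let $s_j(x)=\mathrm{sign}(w_j^\top x)$ and define
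$$\phi(x)=\frac1{\sqrt2}\Big(x,\ \frac{s_1(x)x}{\sqrt p},\dots,\frac{s_p(x)x}{\sqrt p}\Big).$$
Then
$$\phi(x)^\top\phi(x')=x^\top x'\,\Gamma(x,x'),\tag{1}$$
where $\Gamma(x,x')$ is the fraction of indices $j$ with $s_j(x)=s_j(x')$.

Let $\Phi$ have rows $\phi(x_i)^\top$ and put $K=\Phi\Phi^\top$. Almost surely, the network fits all labels once $A$ is large enough. As $A\to\infty$, its prediction converges to
$$\hat f(x)=h(x)^\top y,\qquad h(x)=K^{-1}\Phi\phi(x).$$
This holds at every width, including $p=1$ (Appendix A.1). We study
$$\mathbf{Risk}_p=\mathbb E\big(\mathrm{clip}(\hat f(x))-f^*(z)\big)^2,$$
where clip truncates to $[-2,2]$ and the expectation is over all randomness. Overfitting is *benign* along a sequence of problems if the risk tends to zero. Throughout, $c$ and $C$ denote positive constants that depend only on $k$.

### 3.1 THE ASCENT IN VARIANCE CAUSED BY LABEL NOISE

Given the inputs and the initialization, $\hat f(x)-f^*(z)$ is Gaussian. Write its mean as $B(x)$ and its variance as $\sigma^2V(x)$, where $V(x)=\|h(x)\|^2$. Appendix A.1 shows that
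$$\frac{\sigma^2}{8}\,\mathbb E\min\{1,V\}\ \le\ \mathbf{Risk}_p\ \le\ 9\,\mathbb E\big[\min\{1,V\}+\min\{1,B^2\}\big].\tag{2}$$
The term $V$ does not depend on the target. Our first result bounds it from below.

**Theorem 1.** *There are $n_0$ and $\tau_0>0$, depending only on $k$, such that the following holds for $n\ge n_0$ and $\tau\le\tau_0$. For every width $p\ge1$ and every target with $|f^*|\le1$,*
$$\mathbf{Risk}_p\ \ge\ c\,\sigma^2\,\frac{\min\{p,\ n,\ \tau^{-k}\}}{n}.$$
*The same bound holds without clipping.*

The proof is in Appendix A.3. Take $m$ to be a small multiple of $\min\{p,n,\tau^{-k}\}$. The training features reconstruct a typical test feature with squared error much smaller than $m^{-1/k}$. No subspace of dimension $2m$ is that accurate. The reconstruction must therefore use weak directions of the training features. This requires large coefficients $h(x)$, and those same coefficients multiply the label noise.

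### 3.2 NARROW NETWORKS OVERFIT BENIGNLY

A narrow network has few parameters in the signal directions. It must store most of the label noise in the remaining directions.

**Theorem 2.** *For all $p\ge1$ and $0<\tau\le1$,*
$$\mathbf{Risk}_p\le C\Big(\frac pn+\frac nD+\mathbb E_w\inf_\beta\Big\{\mathbb E_x\big(f^*(z)-\beta^\top\phi(x)\big)^2+\frac{\tau^2\|\beta\|^2}{n}\Big\}\Big).$$
*The last term is at most $2/n$ for a linear target. For $f^*(z)=\mathrm{ReLU}(\theta^\top z)$ with $\|\theta\|=1$, it is at most $C(p^{-1/k}+\tau)+p/n$.*

The proof is in Appendix A.4. Together, the two theorems determine the whole curve up to constants.

**Corollary 3.** *Fix $\sigma\in(0,1]$.*

*(a) Suppose that the target is linear, $\tau\le n^{-1/k}$, $D\ge n^2$ and $n\ge C$. Then for every $p\ge1$,*
$$c\,\sigma^2\,\frac{\min\{p,n\}}n\ \le\ \mathbf{Risk}_p\ \le\ C\,\frac{\min\{p,n\}}n .$$

*(b) Let $n\to\infty$ with $D/n\to\infty$ and $\tau=O(n^{-1/k})$. For a linear target, overfitting is benign if and only if $p=o(n)$. The same holds for the ReLU target when $p\to\infty$.*

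Label noise is the cause of this transition.

**Proposition 4.** *If $\sigma=0$ and the target is linear, then $\mathbf{Risk}_p\le C(n^{-1/k}+\tau)$ for every $p\ge1$.*

## 4 EFFECT OF INPUT NOISE AND SAMPLE SIZE ON GENERALIZATION

The scale $n^{-1/k}$ is the typical distance between neighboring training points on the sphere. Once the input noise exceeds this scale, it protects very wide networks too.

**Theorem 5.** *For a linear target and $p\ge n^3/\tau^2$,*
$$\mathbf{Risk}_p\le C\Big((n\tau^k)^{-2/(k+2)}+\frac nD\Big).$$
*Consequently, fix $\sigma\in(0,1]$ and let $n\to\infty$ with $D/n\to\infty$ and $\tau\le\tau_0$. At these widths, overfitting is benign if and only if $n\tau^k\to\infty$.*

The proof is in Appendix A.5. Input noise and label noise thus play opposite roles here. Label noise creates the ascent, and input noise limits the height that it ends at.

**Discussion.** At a fixed $\tau\le\tau_0$, more data eventually makes both narrow and very wide networks benign. It does not close the gap between them. For a linear target, $n\ge n_0$ and $D\ge n^2$, Theorems 1 and 2 give
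$$\frac{\mathbf{Risk}_p}{\mathbf{Risk}_1}\ \ge\ c\,\sigma^2\min\{n,\tau^{-k}\}\qquad\text{for all }p\ge n .$$

## 5 CONCLUSION

We showed that the final ascent can occur without regularization, entirely among interpolating networks. In our example its height is a factor of order $n$, and it turns benign overfitting into inconsistency.

The results concern the lazy limit with a trained first layer, and do not cover feature learning or tuned weight decay. The upper bounds are for clipped predictions. The curve is determined up to constants that depend on $k$ and $\sigma$, so we do not claim that every added neuron increases the risk. When $n\tau^k\to\infty$, our upper and lower bounds need not match, and the exact rate remains open.

## A THEORETICAL RESULTS

**Notations.** We write $\odot$ for the entrywise product. Schur's theorem says that the entrywise product of positive semidefinite matrices is positive semidefinite. We use two standard facts about $S^k$:

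- It can be covered by $m$ balls of radius $Cm^{-1/k}$.
- The expected distance from a fixed point to the nearest of $m$ independent uniform points is at most $Cm^{-1/k}$.

For a square-integrable vector-valued map $\psi$, the Eckart–Young theorem gives
$$T_m(\psi):=\min_{\dim U\le m}\mathbb E_x\,\mathrm{dist}^2(\psi(x),U)=\min_{\dim\mathcal U\le m}\sum_l\mathrm{dist}^2_{L^2}(\psi_l,\mathcal U).$$
Here $U$ ranges over subspaces of the feature space, $\mathcal U$ ranges over subspaces of $L^2$, and $\psi_l$ are the coordinates of $\psi$. Deleting coordinates cannot increase $T_m$. Also, $\sqrt{T_m}$ is 1-Lipschitz with respect to the $L^2$ distance between maps.

### A.1 THE LAZY LIMIT AND THE BIAS-VARIANCE BOUNDS

Let $\Xi$ have rows $\xi_i^\top$. By (1),
$$K\succeq\tau^2\,\Gamma\odot\Xi\Xi^\top\succeq\tau^2\lambda_{\min}(\Xi\Xi^\top)\,I,\tag{3}$$
because the matrix $\Gamma$ is positive semidefinite with unit diagonal. Since $D\ge n+1$, the matrix $K$ is almost surely invertible. The same holds for the Gram matrix of $n+1$ points.

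As long as no pre-activation at $x$ has changed sign, $f(x)$ is a linear function of the displacement of the weights. Its gradient features are $a\,x\,\mathbf 1\{b\,w_j^\top x>0\}/\sqrt{2p}$, and their kernel is (1). Let $\Psi$ be the matrix of these features on the training set. The linearized flow has displacement $\Psi^\top K^{-1}(I-e^{-tK})y$, whose norm is at most $L=(y^\top K^{-1}y)^{1/2}$.

Each pre-activation therefore moves by at most $\sqrt2L$. If $A\min_{i,j}|w_j^\top x_i|>2L$, no sign changes on the training set, so the linearized flow is the true flow. Its limit interpolates, and equals $\hat f(x)$ whenever $A\min_j|w_j^\top x|>2L$. By dominated convergence, the clipped risk of the trained network tends to $\mathbf{Risk}_p$ as $A\to\infty$.

To prove (2), put $e=\hat f(x)-f^*(z)$. Since $|f^*|\le1$, the clipped squared error lies between $\min\{1,e^2\}$ and $9\min\{1,e^2\}$. A Gaussian with standard deviation $s$ and any mean has absolute value at least $s/2$ with probability at least $1/2$. This gives the lower bound in (2), which also holds without clipping. Concavity of $\min\{1,\cdot\}$ and $\sigma\le1$ give the upper bound.

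### A.2 GEOMETRY OF THE FEATURES

The vector $\Phi^\top h(x)$ is the projection of $\phi(x)$ onto the span of the training features. Let $\mathrm{res}(x)=\|\phi(x)-\Phi^\top h(x)\|^2$.

**Lemma 6.** *Let $x,x'$ have norm $\sqrt{1+\tau^2}$. Put $\delta=\|x-x'\|$ and $Q=\|\phi(x)-\phi(x')\|^2$. Then*
$$\mathbb E_wQ\le C\delta,\qquad \mathbb E_wQ^2\le C(\delta^2+\delta/p).$$
*Consequently, $\mathbb E\,\mathrm{res}(x)\le C(n^{-1/k}+\tau)$.*

*Proof.* By (1), $Q=\delta^2+2x^\top x'(1-\Gamma)\le\delta^2+4(1-\Gamma)$. The variable $p(1-\Gamma)$ is binomial, with success probability $\angle(x,x')/\pi\le\delta/2$. Since $\delta\le2\sqrt2$, both moment bounds follow. For the last claim, compare $\phi(x)$ with $\phi(x_i)$, where $z_i$ is nearest to $z$, and use $\|x-x_i\|\le\|z-z_i\|+2\tau$. □

**Lemma 7.** *There is $c_1\in(0,1)$ such that, if $1\le m\le c_1\min\{p,\tau^{-k}\}$, then $T_{2m}(\phi)\ge c\,m^{-1/k}$ with probability at least $1/4$ over the initialization.*

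*Proof.* Let $\omega_j\in S^k$ be the direction of the first $k+1$ coordinates of $w_j$. Put $g_j(z)=\mathrm{sign}(\omega_j^\top z)$.

*Step 1: separated neurons.* The angle between the lines $\mathbb R\omega$ and $\mathbb R\omega'$ lies in $[0,\pi/2]$. Consider a set of neurons whose lines have pairwise angles at least $\delta$, where $\delta\le1$. Their Gram matrix is
$$\mathbb E_z\,g_jg_{j'}=\frac2\pi\arcsin(\omega_j^\top\omega_{j'})=\sum_{t\text{ odd}}a_t(\omega_j^\top\omega_{j'})^t,\qquad a_t\ge c\,t^{-3/2}.$$
Each matrix $\big((\omega_j^\top\omega_{j'})^t\big)_{j,j'}$ is positive semidefinite with unit diagonal.

At most $C(i+1)^k$ of the lines lie within angle $(i+1)\delta$ of a given line. Also, $\cos\vartheta\le e^{-\vartheta^2/2}$ on $[0,\pi/2]$. The absolute off-diagonal sum in each row is thus at most
$$\sum_{i\ge1}C(i+1)^ke^{-ti^2\delta^2/2}.$$
This is at most $1/2$ when $t\ge C'/\delta^2$, for a large enough constant $C'$. For those $t$, the matrix is at least $I/2$. Summing their coefficients $a_t$ shows that the Gram matrix is at least $c\delta I$.

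*Step 2: all neurons.* Put $\ell=2(k+1)m$. Form $\lfloor p/(4\ell)\rfloor\ge p/(8\ell)$ disjoint batches of $4\ell$ neurons, which is possible if $c_1$ is small. Call a neuron *isolated* if its line has angle at least $\delta$ with every other line in its batch. Take $\delta=c\,\ell^{-1/k}$, with the constant so small that each neuron is isolated with probability at least $7/8$.

By Markov's inequality, a batch contains at least $2\ell$ isolated neurons with probability at least $3/4$. By Markov's inequality again, with probability at least $1/2$ this holds for at least half of the batches.

For such a batch and any $\mathcal U'\subset L^2$ of dimension at most $\ell$, Step 1 and Eckart–Young give
$$\sum_{j\in\text{batch}}\mathrm{dist}^2(g_j,\mathcal U')\ge(2\ell-\ell)\,c\delta.$$
Hence, with probability at least $1/2$,
$$\min_{\dim\mathcal U'\le\ell}\ \frac1p\sum_{j=1}^p\mathrm{dist}^2(g_j,\mathcal U')\ge c\,m^{-1/k}.\tag{4}$$

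*Step 3: the factor $z$.* Define $\phi^\circ(x)=(2p)^{-1/2}\big(g_j(z)z\big)_{j\le p}$. Write $z^{(a)}$ for the coordinates of $z$. Given $\mathcal U$ of dimension at most $2m$, let $\mathcal U'$ be spanned by the functions $z^{(a)}u$ with $u\in\mathcal U$. Its dimension is at most $\ell$. Since $\|z\|=1$, Cauchy–Schwarz gives, for any $u_1,\dots,u_{k+1}\in\mathcal U$,
$$\sum_a\big(z^{(a)}g_j-u_a\big)^2\ge\Big(g_j-\sum_az^{(a)}u_a\Big)^2.$$
Thus (4) implies $T_{2m}(\phi^\circ)\ge c\,m^{-1/k}$.

*Step 4: the input noise.* The map $\phi^1(x)=(2p)^{-1/2}\big(s_j(x)z\big)_{j\le p}$ consists of coordinates of $\phi$. The angle between $x$ and $(z,0)$ is $\arctan\tau$, so
$$\mathbb P\big(s_j(x)\ne g_j(z)\big)=\frac{\arctan\tau}{\pi}.\tag{5}$$
It follows that $\mathbb E_w\mathbb E_x\|\phi^1-\phi^\circ\|^2\le\tau$. With probability at least $3/4$, we have $\mathbb E_x\|\phi^1-\phi^\circ\|^2\le4\tau$. On the intersection of this event with (4),
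$$\sqrt{T_{2m}(\phi)}\ge\sqrt{T_{2m}(\phi^1)}\ge\sqrt{c\,m^{-1/k}}-2\sqrt\tau .$$
Finally, $\tau\le c_1^{1/k}m^{-1/k}$. Taking $c_1$ small completes the proof. □

### A.3 PROOF OF THEOREM 1

Condition on the initialization and the training inputs, and put
$$v=\mathbb E_x\min\{1,V(x)\}.$$
Both $\mathbb P_x(V>1)$ and $\mathbb E_x[V\mathbf 1\{V\le1\}]$ are at most $v$.

Let $m_*=\min\{p,n,\tau^{-k}\}$ and $m=\lfloor c_2m_*\rfloor$, where $c_2\le c_1$ is chosen below. By (2), it suffices to show that $v\ge c\,m_*/n$ with probability at least $1/8$.

**Case $m\ge1$.** Put $r=m^{-1/k}$. Choose $m$ points that cover $S^k$ at radius $Cr$, and lift each point $z^\circ$ to $(z^\circ,\tau e_1)$. Let $x^\circ$ be the lift of the point nearest to $z$, and put
$$q(x)=\|\phi(x)-\phi(x^\circ)\|^2.$$
We have $\tau\le r$ and $1/p\le r$. So $\|x-x^\circ\|\le Cr$, and Lemma 6 gives $\mathbb Eq\le Cr$ and $\mathbb Eq^2\le Cr^2$.

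Combine Lemma 7 with three applications of Markov's inequality, each failing with probability at most $1/24$. With probability at least $1/8$, all of the following hold:
$$T_{2m}(\phi)\ge c_3r,\qquad \mathbb E_xq^2\le C_3^2r^2,\qquad \sum_{i=1}^nq(x_i)\le C_3nr,\qquad \mathbb E_x\mathrm{res}\le C_3(n^{-1/k}+\tau).$$
The constants $c_3$ and $C_3$ do not depend on $c_2$. We work on this event.

Let $U_0$ be the span of the features of the $m$ lifted points. Project the rows of $\Phi$ onto $U_0^\perp$. The resulting matrix has squared Frobenius norm at most $C_3nr$. Its $(m+1)$-th squared singular value is therefore at most $C_3nr/m$.

Let $U$ be the span of $U_0$ and the right singular vectors of this matrix that belong to its $m$ largest singular values. Then $\dim U\le2m$. For every $x$ we have two bounds:
$$\mathrm{dist}^2(\phi(x),U)\le q(x),\qquad \mathrm{dist}^2(\phi(x),U)\le2\,\mathrm{res}(x)+\frac{2C_3nr}{m}V(x).$$
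The second follows by writing $\phi(x)$ as $\Phi^\top h(x)$ plus its residual.

Use the first bound, with Cauchy–Schwarz, on $\{V>1\}$. Use the second on $\{V\le1\}$. This gives
$$c_3r\le T_{2m}(\phi)\le C_3r\sqrt v+2C_3(n^{-1/k}+\tau)+\frac{2C_3nr}{m}\,v .$$
Since $m\le c_2m_*$, we have $n^{-1/k}+\tau\le2c_2^{1/k}r$. Choose $c_2$ so that $4C_3c_2^{1/k}\le c_3/2$. Then
$$\frac{c_3}2\le C_3\sqrt v+2C_3\frac nm\,v .$$
As $m\le n$, this forces $v\ge c\,m/n\ge c'm_*/n$.

**Case $m=0$.** Here $m_*<1/c_2$, so it suffices to show $v\ge c/n$. Choose $n_0$ and $\tau_0$ so that Lemma 6 gives $\mathbb E\,\mathrm{res}\le1/8$. With probability at least $1/2$, we then have $\mathbb E_x\mathrm{res}\le1/4$.

We know that $1\le\|\phi(x)\|^2\le2$ and $\|\Phi\|^2\le2n$. Splitting at $V=1$ as before gives
$$1\le\mathbb E_x\|\phi(x)\|^2\le2v+2\,\mathbb E_x\mathrm{res}+4nv .$$
Hence $v\ge1/(12n)$. □

### A.4 PROOFS OF THEOREM 2, COROLLARY 3 AND PROPOSITION 4

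Treat the test input as one of $N=n+1$ exchangeable points. In the rest of the appendix, $\Phi$, $K$, $\Gamma$ and $\Xi$ refer to all $N$ points, and $\mathbf f$ is their vector of clean labels. Let $V_i$ and $B_i$ be the values of $V$ and $B$ when point $i$ is predicted from the others. By (2) and exchangeability,
$$\mathbf{Risk}_p\le\frac9N\,\mathbb ES,\qquad S=\sum_{i=1}^N\big[\min\{1,V_i\}+\min\{1,B_i^2\}\big]\le2N.\tag{6}$$

**Lemma 8.** *Suppose that $K=K_0+\rho(I+\Delta)$ with $K_0\succeq0$ and $\rho>0$. Suppose also that $K\succeq\eta\rho I$ for some $\eta\in(0,1]$. Then, for every $\beta$,*
$$S\le\frac{C}{\eta^2}\Big(\|\Delta\|_F^2+\sum_l\min\Big\{1,\frac{\lambda_l(K_0)}\rho\Big\}+\|\mathbf f-\Phi\beta\|^2+\rho\|\beta\|^2\Big).$$

*Proof.* Put $M=\rho K^{-1}$, so that $\|M\|\le1/\eta$. Block inversion gives
$$V_i=\sum_{l\ne i}\frac{M_{il}^2}{M_{ii}^2},\qquad B_i=-\frac{(M\mathbf f)_i}{M_{ii}} .$$
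At most $4\|M-I\|_F^2$ indices have $M_{ii}<1/2$, and each contributes at most 2 to $S$. For the other indices we use the formulas above. Therefore
$$S\le12\|M-I\|_F^2+4\|M\mathbf f\|^2 .$$

Let $M_0=\rho(K_0+\rho I)^{-1}$. Then $M-M_0=-M\Delta M_0$, so $\|M-M_0\|_F\le\|\Delta\|_F/\eta$. Moreover,
$$\|M_0-I\|_F^2=\sum_l\Big(\frac{\lambda_l(K_0)}{\lambda_l(K_0)+\rho}\Big)^2\le\sum_l\min\Big\{1,\frac{\lambda_l(K_0)}\rho\Big\}.$$

For the last term, $\|M(\mathbf f-\Phi\beta)\|\le\|\mathbf f-\Phi\beta\|/\eta$. Since $\Phi^\top K^{-1}\Phi$ is a projection,
$$\|M\Phi\beta\|^2\le\eta^{-1}\beta^\top\Phi^\top M\Phi\beta\le\eta^{-1}\rho\|\beta\|^2 .$$
Combining these bounds proves the lemma. □

We also use the following case of Vershynin (2012, Theorem 5.58). For $N\le D$ independent uniform unit vectors in $\mathbb R^D$, the smallest singular value of $\sqrt D\,\Xi$ is at least $\sqrt D-C\sqrt N-t$ with probability at least $1-2e^{-ct^2}$. Thus, if $D\ge Cn$, the event
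$$\mathcal E=\{\Xi\Xi^\top\succeq I/2\}$$
fails with probability at most $2e^{-cD}\le Cn/D$. If $D<Cn$, the bounds in Theorems 2 and 5 are trivial, because the risk is at most 9.

**Proof of Theorem 2.** Let $Z$ have rows $z_i^\top$. Apply Lemma 8 with
$$K_0=\Gamma\odot ZZ^\top,\qquad\rho=\tau^2,\qquad\Delta=\Gamma\odot(\Xi\Xi^\top-I).$$
By (3), we may take $\eta=1/2$ on $\mathcal E$. The rank of $K_0$ is at most $(k+1)(p+1)$. Since $|\Gamma_{il}|\le1$ and $\mathbb E(\xi_i^\top\xi_l)^2=1/D$ for $i\ne l$, we have $\mathbb E\|\Delta\|_F^2\le N^2/D$.

Choose $\beta$ as a function of the initialization only. Taking expectations in (6), with $S\le2N$ outside $\mathcal E$, gives the stated bound.

A linear target is represented exactly by the first block of $\phi$, with $\|\beta\|^2\le2$.

For the ReLU target, choose $j$ so that $\omega_j$ is nearest to $\theta$. Take
$$\beta^\top\phi(x)=\tfrac12\big(1+s_j(x)\big)\theta^\top z,\qquad\|\beta\|^2=\tfrac12(1+p)\le p.$$
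This equals the target unless $s_j(x)\ne\mathrm{sign}(\theta^\top z)$, and its error is always at most 1. By rotation invariance, (5) also holds conditionally on $\omega_1,\dots,\omega_p$. The expected squared error is thus at most
$$\frac{\tau+\mathbb E\,\angle(\omega_j,\theta)}{\pi}\le C(\tau+p^{-1/k}).\qquad□$$

**Proof of Corollary 3.** In (a), we have $\tau^{-k}\ge n$ and $n/D\le1/n$. The claim follows from Theorems 1 and 2 and the bound $\mathbf{Risk}_p\le9$.

In (b), Theorem 2 gives vanishing risk when $p=o(n)$. If $p/n$ is bounded away from zero along a subsequence, then so is the lower bound in Theorem 1. □

**Proof of Proposition 4.** Write $f^*=\beta^\top\phi$ with $\|\beta\|^2\le2$. Without label noise, the error at $x$ is the inner product of $\beta$ with the residual of $\phi(x)$, up to sign. Its square is at most $2\,\mathrm{res}(x)$. Clipping does not increase the error, so Lemma 6 applies. □

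### A.5 PROOF OF THEOREM 5

By (1), $\mathbb E_wK_{il}=G(x_i^\top x_l)$, where
$$G(u)=u\Big(\frac12+\frac1\pi\arcsin\frac u{1+\tau^2}\Big),\qquad|u|\le1+\tau^2 .$$
The power series of $G$ has nonnegative coefficients. Differentiation gives
$$|G'(u)|\le\frac C{\sqrt{1+\tau^2-|u|}}\quad\text{for }|u|<1+\tau^2,\qquad G'(u)\ge\frac c{\sqrt{1+\tau^2-u}}\quad\text{for }1\le u<1+\tau^2.\tag{7}$$
Define
$$(K_0)_{il}=G(z_i^\top z_l),\qquad\rho=G(1+\tau^2)-G(1),\qquad\rho'=G(1+\tau^2/2)-G(1).$$
Then $K_0\succeq0$, and (7) gives $c\tau\le\rho'\le\rho\le C\tau$. We check the remaining ingredients of Lemma 8.

*Smallest eigenvalue.* On $\mathcal E$, the input Gram matrix dominates $ZZ^\top+\tau^2I/2$. By Schur's theorem, entrywise powers preserve the order between positive semidefinite matrices. Hence $\mathbb E_wK\succeq K_0+\rho'I$.

Each entry of $K$ has variance at most $1/p$ over the initialization, so
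$$\mathbb E\|K-\mathbb E_wK\|_F^2\le N^2/p\le C\tau^2/n .$$
By Markov's inequality, $K\succeq\rho'I/2$ except with probability $C(1/n+n/D)$. We may therefore take $\eta$ to be a constant.

*The perturbation.* For $|u|\le1$ and $|\zeta|\le1$, (7) gives
$$|G(u+\tau^2\zeta)-G(u)|\le C\tau\int_0^{|\zeta|}\frac{ds}{\sqrt{1-s}}\le2C\tau|\zeta| .$$
Apply this with $u=z_i^\top z_l$ and $\zeta=\xi_i^\top\xi_l$ for $i\ne l$. The diagonals of $\mathbb E_wK$ and $K_0+\rho I$ agree. Hence $\Delta=(K-K_0-\rho I)/\rho$ satisfies
$$\mathbb E\|\Delta\|_F^2\le C(N^2/D+1/n).$$

*The spectrum of $K_0$.* Let $\phi_0$ be a feature map for the kernel $G(z^\top z')$. By (7),
$$\|\phi_0(z)-\phi_0(z')\|^2=2\big(G(1)-G(z^\top z')\big)\le\frac C\tau\|z-z'\|^2 .$$
Project onto the span of the features of $m$ points that cover $S^k$ at radius $Cm^{-1/k}$. This shows that $\sum_{l>m}\lambda_l(K_0)\le CNm^{-2/k}/\tau$. Consequently,
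$$\sum_l\min\Big\{1,\frac{\lambda_l(K_0)}\rho\Big\}\le m+\frac{CNm^{-2/k}}{\tau^2}.$$
With $m=\lceil(n/\tau^2)^{k/(k+2)}\rceil$, the right side is at most $CN(n\tau^k)^{-2/(k+2)}$.

The linear target is represented exactly with $\|\beta\|^2\le2$. Lemma 8 and (6) now give the stated bound, since $1/n\le(n\tau^k)^{-2/(k+2)}$.

For the last claim, this bound tends to zero when $n\tau^k\to\infty$ and $D/n\to\infty$. Conversely, $p\ge n$ at these widths, so Theorem 1 gives
$$\mathbf{Risk}_p\ge c\,\sigma^2\min\{1,(n\tau^k)^{-1}\}.$$
This tends to zero only if $n\tau^k\to\infty$. □
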